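\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ex}{\operatorname*{\mathbb{E}}\nolimits}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}

\title{Learning DNFs under smoothed distributions takes quasi-polynomially many quantum statistical queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum examples make DNF formulae learnable in polynomial time under constant-bounded product distributions. We show that, in the quantum statistical query model, this advantage is lost under smoothed distributions. Fix any constant $c<1$, draw the input from an unknown distribution, and re-randomise each bit with probability $c$. Even weakly learning decision trees of depth $\log n$, and hence $n$-term DNFs, then requires $n^{\Omega(\log n)}$ queries or tolerance $n^{-\Omega(\log n)}$. The bound is unconditional and matches the classical upper bound. It holds even if each query acts jointly on $b\log n$ examples, for a constant $b>0$ depending on $c$. We also show that the barrier disappears when the examples arrive in pairs, each pair coming from its own unknown constant-bounded product distribution. Trees of logarithmic depth are then learnable in polynomial time, and polynomial-size DNFs in time $n^{O(\log\log n)}$.
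\end{abstract}

\section{Introduction}

The problem of learning formulae in disjunctive normal form (DNF) is as old as Valiant's probably approximately correct (PAC) model~\cite{Val84}. Under the uniform distribution, polynomial-size DNFs can be learned from random examples in time $n^{O(\log n)}$~\cite{Ver90}. This is optimal for statistical query algorithms~\cite{Kea98,BFJ94}. With membership queries, Jackson's algorithm runs in polynomial time~\cite{Jac97}.

Bshouty and Jackson~\cite{BJ98} discovered that the membership queries can be replaced by \emph{quantum examples}, which are superpositions of labelled inputs. Their theorem is one of the main pieces of evidence that quantum data help a passive learner. Kanade, Rocchetto and Severini~\cite{KRS18} extended it to constant-bounded product distributions. Their learner need not know the distribution: it estimates the mean vector $\mu$ and then applies a $\mu$-biased quantum Fourier transform. As they point out, the efficient implementation of the transform depends on the factorisation of the distribution. This raises the question of whether the advantage survives under distributions that are well behaved but have no structure that the learner could estimate.

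A natural test case is that of \emph{smoothed} distributions. Start with an arbitrary distribution and replace each bit, independently with constant probability $c$, by a uniformly random bit. The resulting distributions are exactly the mixtures of the $c$-bounded product distributions of~\cite{KRS18}. There are reasons to expect quantum examples to remain useful here. Neighbouring inputs have comparable amplitudes, so they interfere, and a simple measurement finds all the relevant variables of a shallow decision tree (Section~\ref{sec:overview}). In particular $O(\log n)$-juntas, which underlie the classical lower bound, remain easy. Moreover, Awasthi, Feldman and Kanade~\cite{AFK13} learn trees of logarithmic depth under all such distributions in polynomial time, using only membership queries close to random examples.

\subsection{Overview of our results}

We answer the question in the negative for algorithms that use their examples through measurement statistics. This is the \emph{quantum statistical query} (QSQ) model of Arunachalam, Grilo and Yuen~\cite{AGY20}. They showed that it suffices for learning DNFs in polynomial time under the uniform distribution. Their argument carries over to constant-bounded product distributions if the Hadamard transform is replaced by the $\mu$-biased one.

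Our main result is Theorem~\ref{thm:main}. For every constant $c<1$ there is a constant $b>0$ such that the following holds for $\lfloor\log n\rfloor\le d\le n^b$. Under an unknown $c$-smoothed distribution, $n^{bd}$ queries of tolerance $n^{-bd}$ do not suffice to learn depth-$d$ decision trees, even to error $1/2-n^{-bd}$. The learner may be adaptive and computationally unbounded, and each query may be an arbitrary observable on $b\log n$ copies of the example state. The examples are the usual pure states, with noiseless labels.

Classical statistical queries achieve $n^{O(d)}$, so quantum examples improve the exponent by at most a constant factor. The same holds for $s$-term DNFs with $n\le s\le 2^{n^b}$, whose complexity at constant error is $n^{\Theta(\log s)}$ (Corollary~\ref{cor:dnf}). One may take $c=0.98$. Every bit then has probability between $0.49$ and $0.51$ of being $1$, even after conditioning on all the others. Together with~\cite{AFK13}, the theorem separates quantum statistical queries from local membership queries on these distributions.

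We do not prove a lower bound for unrestricted quantum algorithms. Polynomially many examples suffice information-theoretically, so an unconditional superpolynomial time bound would imply $\mathsf{NP}\not\subseteq\mathsf{BQP}$.

The lower bound also holds if each example is prepared from a fresh, hidden component of the mixture. Our second result, Theorem~\ref{thm:pairs}, shows that it fails as soon as each component supplies \emph{two} examples. The second example acts as a reference for $\mu$-biased Fourier sampling, so $\mu$ never has to be estimated. Under any mixture of $c$-bounded product distributions, statistics of such pairs suffice to learn trees of depth $O(\log n)$ in polynomial time and polynomial-size DNFs in time $n^{O(\log\log n)}$.

\subsection{Related work}

Caro~\cite{Car20} used the transform of~\cite{KRS18} to learn linear functions under product distributions. Heidari and Khardon~\cite{HK25} learn DNFs with membership queries under a class of tree-structured Bayesian networks. Quasi-polynomial algorithms for constant-depth circuits under certain graphical models appear in~\cite{CGMV26,FYYZ26}. All these results use a model of the distribution. Our use of the word smoothed differs from that of Kalai, Samorodnitsky and Teng~\cite{KST09}, who randomly perturb the mean of a single product distribution.

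On the negative side, quantum examples save only a constant factor in distribution-free sample complexity~\cite{AdW18}, and they cannot simulate membership queries in general~\cite{BJ98}. Arunachalam, Havl\'{\i}\v{c}ek and Schatzki~\cite{AHS23} developed variance and correlation methods for QSQ lower bounds, and Nietner~\cite{Nie23} studied queries on several copies. We are not aware of an earlier superpolynomial QSQ lower bound for decision trees or DNFs under smoothed distributions.

Several of our ingredients have classical origins. Deducing a statistical query bound from matching low-order moments is standard~\cite{FGRVX17,DKS17}. Encodings that make queries useless go back to Angluin and Kharitonov~\cite{AK95}, and were applied to local queries in~\cite{AFK13,BDS16}. An encoding alone cannot give our theorem, because local queries do learn the trees in question. Our algorithms use the qubit-by-qubit swap tests of Harrow and Montanaro~\cite{HM13}, and they grow sets of variables one at a time as in~\cite{AFK13}.

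\subsection*{Organisation}

Section~\ref{sec:prelims} contains the definitions and Section~\ref{sec:overview} outlines the lower bound. We construct the hard instances in Section~\ref{sec:construction} and prove the main theorem in Section~\ref{sec:lower}. Section~\ref{sec:pairs} treats pairs of examples.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Notation}

We write $\log$ for the base-$2$ logarithm and $[n]$ for $\{1,\dots,n\}$. Sets are identified with their indicator vectors over $\F_2$. The constant $c\in(0,1)$ is fixed throughout, and constants in asymptotic notation may depend on it.

Let $X$ and $Z$ be the Pauli matrices. For a set $U$ of qubits, $X_U=\prod_{i\in U}X_i$ and $Z_U=\prod_{i\in U}Z_i$. The \emph{Pauli strings} $X_UZ_W$ form an orthogonal basis of operators, and the \emph{weight} of $X_UZ_W$ is $|U\cup W|$. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix.

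\subsection{Smoothed distributions and $\mu$-biased Fourier analysis}

For $\mu\in(-1,1)^n$ define the product distribution $\D_\mu(x)=\prod_i(1+(-1)^{x_i}\mu_i)/2$ on $\{0,1\}^n$. It is \emph{$c$-bounded} if $|\mu_i|\le1-c$ for all $i$. A distribution is \emph{$c$-smoothed} if it is a mixture of $c$-bounded product distributions. This agrees with the description in the introduction. Re-randomising the bits of a fixed string gives a $c$-bounded product distribution, and a $c$-bounded $\D_\mu$ is obtained by re-randomising the product distribution with parameter $\mu/(1-c)$.

Put $\sigma_i=\sqrt{1-\mu_i^2}$ and $\sigma_U=\prod_{i\in U}\sigma_i$. In the $c$-bounded case $\sigma_i^2\ge c$. The functions $\phi_{\mu,W}(x)=\prod_{i\in W}((-1)^{x_i}-\mu_i)/\sigma_i$ are an orthonormal basis under $\D_\mu$, and $\hat h_\mu(W)$ denotes the corresponding coefficient of $h$. For $\mu=0$ we write $\chi_W$ and $\hat h(W)$. Let $\partial_ih=(h|_{x_i=0}-h|_{x_i=1})/2$ and $\partial_U=\prod_{i\in U}\partial_i$. Then
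\begin{equation}
\label{eq:derivative}
\sigma_U^2\,\Ex_{\D_\mu}[(\partial_Uh)^2]=\sum_{W\supseteq U}\hat h_\mu(W)^2 .
\end{equation}
The following result is needed only in Section~\ref{sec:pairs}.

\begin{theorem}[Linial, Mansour and Nisan~\cite{LMN93}]
\label{thm:lmn}
If a Boolean function $h$ is computed by a depth-two circuit of size $s$, then $\sum_{|W|>H}\hat h(W)^2\le 2s\,2^{-\sqrt H/20}$ for every integer $H\ge1$.
\end{theorem}

\subsection{Quantum examples and quantum statistical queries}

The quantum example of $f:\{0,1\}^n\to\{0,1\}$ under $\D$ is
\[
\ket{\D,f}=\sum_x\sqrt{\D(x)}\ket{x,f(x)}.
\]
We write $\ket{\mu,f}$ when $\D=\D_\mu$, and put $\ket\mu=\sum_x\sqrt{\D_\mu(x)}\ket x$. Let $F$ be the diagonal matrix with entries $(-1)^{f(x)}$. Then
\begin{equation}
\label{eq:example}
\ket\mu\bra\mu=\bigotimes_i\frac{I+\mu_iZ+\sigma_iX}{2},\qquad
\ket{\mu,f}=\frac{\ket\mu\ket++F\ket\mu\ket-}{\sqrt2}.
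\end{equation}

A \emph{$t$-copy quantum statistical query} to a state $\omega$ is a Hermitian operator $O$ on $t$ copies with $\norm O\le1$~\cite{AGY20,Nie23}. An oracle of \emph{tolerance} $\tau$ may answer with any number within $\tau$ of $\Tr(O\omega^{\otimes t})$. Unless stated otherwise, $\omega$ is the pure state $\ket{\D,f}\bra{\D,f}$. A learner makes adaptive queries and outputs a hypothesis $h$, whose error is $\Pr_{\D}[h\ne f]$. It must succeed whichever valid answers it receives. Classical statistical queries are the case in which $t=1$ and $O$ is diagonal.

\section{Overview of the construction}
\label{sec:overview}

We first explain why the usual hard instances fail. Consider the observable that applies $X$ to input qubit $i$ and to the label. Its expectation in $\ket{\D,f}$ is
\[
\sum_{x:\,f(x)\ne f(x+e_i)}\sqrt{\D(x)\D(x+e_i)} .
\]
This vanishes if $x_i$ is irrelevant. If $x_i$ is relevant to a depth-$d$ tree, the sum includes a whole subcube of codimension at most $2d$. Under a $c$-smoothed distribution it is then at least $2^{-O(d)}$. So a secret set of variables cannot be hidden among irrelevant ones.

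We hide it among relevant ones instead. Our tree reads a secret set $S$ of variables and decodes $x_S$ as a noisy codeword. The decoded message contains an address $a$ and a sign, and the tree outputs $x_a$ or its negation. The address ranges over a pool of variables that contains $S$ itself. Each component of the mixture is biased towards a codeword, so on that component the target is nearly a single literal. The aim is to make the examples look as though each were labelled by a fresh random literal.

Decoding fails with probability $2^{-\Theta(d)}$. For $d=\log n$ this is an inverse polynomial, and so its effects are visible to the learner. We therefore cancel them \emph{exactly} at all orders up to $\Omega(d)$. The signs of the $\mu_i$ carry the codeword, and symmetries of the code remove most low-order Pauli terms. The magnitudes of the $\mu_i$ determine the coefficients $\sigma_i$ in Eq.~\eqref{eq:example}. We correlate the magnitudes so as to cancel the remaining terms. In effect, the influence that a variable of $S$ has as part of the address is offset by selecting it slightly less often as the output.

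Two steps remain. An orthogonal decomposition shows that no observable detects the high-order terms for more than a tiny fraction of the sets $S$. Finally, a mixture of many nearly orthogonal components transfers the bound from mixed states to pure quantum examples.

\section{Decision trees with a hidden address}
\label{sec:construction}

Put $\rho=1-c$ and define $0<\beta<\kappa<1$ by
\[
\kappa-\beta=\sqrt{1-\rho^2},\qquad \kappa+\beta=\sqrt{1-\rho^2/4}.
\]
Let $\gamma\in(0,1)$ be a small constant, and let $d$ be an integer with $\lfloor\log n\rfloor\le d\le n^{\gamma/4}$. Set
\[
w=d-1,\quad k=\lfloor\gamma w\rfloor,\quad \ell=\lfloor\gamma\log n\rfloor,\quad N=2^\ell,\quad r=\lfloor\rho^2w/200\rfloor,
\]
and let $L=\binom{w}{\le k}$ and $\eta=e^{-\rho^2w/128}$. We choose $\gamma$, depending only on $c$, so that for all large $n$
\begin{equation}
\label{eq:parameters}
2\ell+1\le r,\qquad \binom{w}{\le k+2}\le2^{r-2},\qquad 8\eta N^2L^2\beta^{-k}\le1 .
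\end{equation}
This is possible because $N$, $\beta^{-k}$ and $\binom w{\le k+2}$ are all at most $2^{\gamma'w}$ for large $n$, where $\gamma'\to0$ as $\gamma\to0$. In this section and the next, $n$ is sufficiently large. In particular $w/(N-1)\le n^{-\gamma/2}$.

A \emph{message} is a triple $(a,u,v)\in\F_2^\ell\times\F_2^{\ell+1}\times\F_2^r$. We also regard the \emph{address} $a$ as an integer in $\{0,\dots,N-1\}$.

\begin{lemma}
\label{lem:code}
There are a linear map $G$ from messages to $\F_2^w$ and a map $\Dec$ from $\F_2^w$ to messages with the following properties.
\begin{enumerate}
\item[(i)] $\Dec(y+Gm)=\Dec(y)+m$ for all $y$ and $m$.
\item[(ii)] If the bits of $Gm$ are flipped independently, each with its own probability of at most $1/2-\rho/4$, then the result decodes to $m$ with probability at least $1-\eta^2$.
\item[(iii)] If $W\ne0$ is orthogonal to $G(0,0,v)$ for every $v$, then $|W|\ge k+3$.
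\end{enumerate}
\end{lemma}

\begin{proof}
Choose $G$ uniformly at random. There are at most $2^{2r}$ messages. By the Hoeffding bound, the probability that some nonzero message has an image of weight less than $w/4$ is at most $2^{2r}e^{-w/8}=o(1)$. By Eq.~\eqref{eq:parameters}, property (iii) fails with probability at most $1/4$. Fix a $G$ for which neither event occurs. It is injective.

Choose a representative of minimum weight in each coset of the image of $G$. Write $y=Gm+e$ with $e$ the representative, and define $\Dec(y)=m$. This gives (i). Decoding can fail only if the noise covers at least half of the support of a nonzero codeword. For a given codeword this has probability at most $\exp(-2(w/4)(\rho/4)^2)=e^{-\rho^2w/32}$. Since $2^{2r}\le e^{\rho^2w/64}$, a union bound gives (ii).
\end{proof}

Let $S\subseteq[N-1]$ have size $w$. We index the coordinates of the code by the elements of $S$ in increasing order. With the convention $x_0=0$, the target is
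\[
f_S(x)=\langle(1,a),u\rangle+x_a\pmod 2,\qquad\text{where }(a,u,v)=\Dec(x_S).
\]
It is computed by a decision tree of depth at most $w+1=d$. Let $B_a$ be the diagonal operator on the qubits of $S$ whose entry at $y$ is $(-1)^{\langle(1,a),u\rangle}$ if $\Dec(y)$ has the form $(a,u,v)$, and is zero otherwise. With $Z_0=I$ we have
\begin{equation}
\label{eq:F}
F=\sum_aB_aZ_a,\qquad \sum_aB_a^2=I .
\end{equation}

Given a distribution $\pi$ on pairs $(a,\xi)\in\F_2^\ell\times\{-1,1\}^S$, we draw $\mu$ as follows.
\begin{enumerate}
\item Draw $(a,\xi)\sim\pi$, draw $u$ and $v$ independently and uniformly, and set $z=G(a,u,v)$.
\item For $i\in S$, set $\sigma_i=\kappa+\beta\xi_i$ and $\mu_i=(-1)^{z_i}\sqrt{1-\sigma_i^2}$.
\item For $i\notin S$, set $\mu_i=\pm\sqrt{1-\kappa^2}$ with independent uniform signs.
\end{enumerate}
Every $|\mu_i|$ lies in $[\rho/2,\rho]$, so $\D_\mu$ is $c$-bounded. Define $K=\Ex\ket{\mu_S}\bra{\mu_S}$ and $\theta=(I+\kappa X)/2$. Then
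\[
K':=\Ex\ket\mu\bra\mu=K\otimes\theta^{\otimes(n-w)} .
\]
The next lemma chooses $\pi$.

\begin{lemma}[Exact cancellation]
\label{lem:cancel}
There are a probability distribution $\pi$ and real numbers $\Delta_U$ such that, for every address $a$ and every $U\subseteq S$ with $|U|\le k$,
\[
\Tr(X_UK)=\kappa^{|U|},\qquad
\Tr(X_UB_aKB_a)=\frac{\kappa^{|U|}}N+\Delta_U\,\mathbf 1\big[U\ne\emptyset,\ a\in\{0,\min U\}\big].
\]
\end{lemma}

\begin{proof}
All sets in this proof are subsets of $S$ of size at most $k$. Define
\[
g_U(\xi)=\sum_{W\supseteq U}(-\kappa)^{|W\setminus U|}\beta^{-|W|}\prod_{i\in W}\xi_i ,
\]
so that $|g_U|\le L\beta^{-k}$. For uniform $\xi$,
\[
\Ex_\xi[g_U\,\sigma_{U'}]=\sum_{U\subseteq W\subseteq U'}(-\kappa)^{|W\setminus U|}\kappa^{|U'\setminus W|}=\mathbf 1[U=U'] .
\]
For a real array $q=(q_a(U))$ consider the signed measure
\[
\pi_q(a,\xi)=2^{-w}\Big(\frac1N+\sum_Uq_a(U)g_U(\xi)\Big).
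\]
It satisfies $\sum_\xi\pi_q(a,\xi)\sigma_U=\kappa^{|U|}/N+q_a(U)$. Define $K$ from $\pi_q$ by linearity. Since $\bra{\mu_S}X_U\ket{\mu_S}=\sigma_U$, we obtain
\begin{align}
\Tr(X_UK)&=\kappa^{|U|}+\sum_aq_a(U),\label{eq:first}\\
\Tr(X_UB_aKB_a)&=\kappa^{|U|}/N+q_a(U)+e_a(U),\label{eq:second}
\end{align}
where
\[
e_a(U)=\sum_{a',\xi}\pi_q(a',\xi)\Big(\Ex_{u,v}\bra{\mu_S}B_aX_UB_a\ket{\mu_S}-\mathbf 1[a=a']\,\sigma_U\Big)
\]
and $\mu_S$ is generated from $(a',\xi,u,v)$.

By Lemma~\ref{lem:code}(ii), the part of $\ket{\mu_S}$ on incorrectly decoded words has norm at most $\eta$. Hence $B_a\ket{\mu_S}$ is within $2\eta$ of $\mathbf 1[a=a'](-1)^{\langle(1,a),u\rangle}\ket{\mu_S}$. Both vectors have norm at most $1$, so the expression in parentheses has absolute value at most $4\eta$.

Now consider the affine map
\[
\Phi(q)_a(U)=-e_a(U)+\frac12\,\mathbf 1\big[U\ne\emptyset,\ a\in\{0,\min U\}\big]\sum_{a'}e_{a'}(U).
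\]
Note that $\min U$ is a nonzero address, because $S\subseteq[N-1]$. We have $\norm{\pi_0}_1=1$ and $\norm{\pi_q-\pi_{q'}}_1\le NL^2\beta^{-k}\norm{q-q'}_\infty$. Using $1+N/2\le N$ and Eq.~\eqref{eq:parameters},
\[
\norm{\Phi(0)}_\infty\le4\eta N,\qquad
\norm{\Phi(q)-\Phi(q')}_\infty\le4\eta N^2L^2\beta^{-k}\norm{q-q'}_\infty\le\tfrac12\norm{q-q'}_\infty .
\]
Thus $\Phi$ has a fixed point $q$ with $\norm q_\infty\le8\eta N$. For this $q$ we have $|\sum_Uq_a(U)g_U|\le8\eta NL^2\beta^{-k}\le1/N$, so $\pi_q$ is nonnegative.

For $U\ne\emptyset$, summing the fixed point equation over $a$ gives $\sum_aq_a(U)=0$. The same holds for $U=\emptyset$, because $\sum_aB_a^2=I$ implies $\sum_ae_a(\emptyset)=0$. Hence $\pi_q$ has total mass $1$, and Eq.~\eqref{eq:first} gives the first identity. Eq.~\eqref{eq:second} gives the second, with $\Delta_U=\frac12\sum_ae_a(U)$.
\end{proof}

Fix this $\pi$ and let $\nu_S$ be the resulting distribution of $\mu$. Writing the label in the basis $\ket+,\ket-$, the average example state is
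\[
\omega_S=\Ex_{\mu\sim\nu_S}\ket{\mu,f_S}\bra{\mu,f_S}=\frac12\begin{bmatrix}K'&K'F\\FK'&FK'F\end{bmatrix}.
\]
We compare it with the state
\[
\omega_0=\frac12\begin{bmatrix}\theta^{\otimes n}&0\\0&\frac1N\sum_aZ_a\theta^{\otimes n}Z_a\end{bmatrix},
\]
which does not depend on $S$.

Call an operator \emph{hidden} if it is a linear combination of operators $P\otimes A\otimes\theta\otimes\dots\otimes\theta$ of the following form. The factor $P$ is a Pauli string on $S$ of weight greater than $k$. The factor $A$ acts on at most two input qubits outside $S$, and on the label if there is one. All other qubits carry $\theta$.

\begin{lemma}
\label{lem:hidden}
The operator $\omega_S-\omega_0$ is hidden.
\end{lemma}

\begin{proof}
Let $z=G(0,u,v)$. Conjugation by $X_z$ flips the signs of the $\mu_i$ with $z_i=1$. This shifts the two uniform parts of the message, so $X_zKX_z=K$. Lemma~\ref{lem:code}(i) gives $X_zB_aX_z=(-1)^{\langle(1,a),u\rangle}B_a$. Consequently each of the operators $A=K$, $B_aK$, $B_aKB_{a'}$ satisfies
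\[
X_zAX_z=(-1)^{\langle p,u\rangle}A\qquad\text{for all }u,v,
\]
with $p=0$, $p=(1,a)$ and $p=(0,a+a')$ respectively.

A Pauli string $X_UZ_W$ can therefore occur in $A$ only if $\langle W,G(0,u,v)\rangle=\langle p,u\rangle$ for all $u,v$. Taking $u=0$ and using Lemma~\ref{lem:code}(iii), we find that either $|W|\ge k+3$ or $W=\emptyset$. The latter requires $p=0$. A string with $|W|\ge k+3$ still has weight greater than $k$ on $S$ after multiplication by $Z_a$ and $Z_{a'}$.

Expand $F$ by Eq.~\eqref{eq:F}. It follows that $FK'$ and its adjoint are hidden, as are all terms of $FK'F$ with $a\ne a'$. In the remaining terms only the strings $X_U$ with $|U|\le k$ need to be considered, and Lemma~\ref{lem:cancel} gives their coefficients. Recall that $\theta^{\otimes w}=2^{-w}\sum_U\kappa^{|U|}X_U$. Up to hidden operators, $K'$ therefore equals $\theta^{\otimes n}$, and $FK'F$ equals
\[
\frac1N\sum_aZ_a\theta^{\otimes n}Z_a+2^{-w}\sum_{1\le|U|\le k}\Delta_U\big(X_U+Z_{\min U}X_UZ_{\min U}\big)\otimes\theta^{\otimes(n-w)} .
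\]
The second sum vanishes because $Z_{\min U}$ anticommutes with $X_U$.
\end{proof}

\section{Quantum statistical query lower bound}
\label{sec:lower}

In this section $S$ is a uniformly random $w$-subset of $[N-1]$. We first show that a fixed observable rarely distinguishes $\omega_S$ from $\omega_0$.

\begin{lemma}
\label{lem:variance}
There is a constant $C$, depending only on $c$, such that for every $t\ge1$ and every $t$-copy query $O$,
\[
\Ex_S\big|\Tr\big(O(\omega_S^{\otimes t}-\omega_0^{\otimes t})\big)\big|^2\le2^{Cwt}\,n^{-\gamma^2w/2}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=(\theta^{\otimes n}\otimes I/2)^{\otimes t}$ and consider the inner product $\langle A,A'\rangle_\Lambda=\Tr(A^\dagger\Lambda^{-1}A')$. It factorises over the qubits. On a single input qubit, $\theta$ has norm $1$ and is orthogonal to every traceless operator.

Consider product operators in which each input qubit carries either $\theta$ or a traceless operator, and the labels carry arbitrary operators. The \emph{support} of such a product is the set of $i\in[n]$ such that qubit $i$ carries a traceless operator in at least one copy. Let $V_R$ be the span of the products with support $R$. The spaces $V_R$ are mutually orthogonal, and together they span all operators. Decompose $\Lambda O=\sum_RO_R$ with $O_R\in V_R$. Then
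\begin{equation}
\label{eq:parseval}
\sum_R\norm{O_R}_\Lambda^2=\Tr(\Lambda O^2)\le1 .
\end{equation}

Write
\[
E_S=\omega_S^{\otimes t}-\omega_0^{\otimes t}=\sum_{j=1}^t\omega_S^{\otimes(j-1)}\otimes(\omega_S-\omega_0)\otimes\omega_0^{\otimes(t-j)} .
\]
By Eq.~\eqref{eq:F}, each of $\omega_S$ and $\omega_0$ is a sum of at most $(N+1)^2$ operators $A\otimes\theta\otimes\dots\otimes\theta$. Here $A$ has Hilbert--Schmidt norm at most $1$ and acts on $S$, the label, and at most two further qubits. Together with Lemma~\ref{lem:hidden}, this shows that $E_S$ has a component in $V_R$ only if $|R\cap S|>k$ and $|R|\le w+2t$.

The smallest eigenvalue of $\theta$ is $(1-\kappa)/2$. So, in the single-copy norm, $\omega_S$ and $\omega_0$ are both bounded by
\[
\sqrt2\,(N+1)^2\big(2/(1-\kappa)\big)^{(w+2)/2}=2^{O(w)} .
\]
Hence $\norm{E_S}_\Lambda\le2^{O(wt)}$. Since $\Tr(OE_S)=\langle\Lambda O,E_S\rangle_\Lambda$, the Cauchy--Schwarz inequality gives
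\[
|\Tr(OE_S)|^2\le2^{O(wt)}\sum_{|R|\le w+2t}\mathbf 1\big[|R\cap S|>k\big]\,\norm{O_R}_\Lambda^2 .
\]
For a fixed $R$ in this sum, a union bound over its $(k+1)$-subsets gives
\[
\Pr_S\big[|R\cap S|>k\big]\le2^{w+2t}\Big(\frac w{N-1}\Big)^{k+1}\le2^{w+2t}n^{-\gamma^2w/2}.
\]
The operators $O_R$ do not depend on $S$, so Eq.~\eqref{eq:parseval} completes the proof.
\end{proof}

The state $\omega_S$ is mixed, whereas a quantum example is pure. To pass from one to the other, let $M=n^d$, draw $\mu^1,\dots,\mu^M$ independently from $\nu_S$, and define the $c$-smoothed distribution
\begin{equation}
\label{eq:D}
\D=\frac1M\sum_{j=1}^M\D_{\mu^j}.
\end{equation}
Let $\Pi$ be the projector onto the symmetric subspace of $t$ copies.

\begin{lemma}
\label{lem:pure}
Fix $S$, let $1\le t\le\log n$, and put $\psi=\ket{\D,f_S}$. For every $t$-copy query $O$,
\[
\Ex_{\D}\Big|\bra{\psi^{\otimes t}}O\ket{\psi^{\otimes t}}-t!\,\Tr\big(\Pi O\Pi\,\omega_S^{\otimes t}\big)\Big|\le n^{-d/4},
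\]
where the expectation is over the choice of $\mu^1,\dots,\mu^M$.
\end{lemma}

\begin{proof}
We may assume $O=\Pi O\Pi$. The vectors $\psi_j=\ket{\mu^j,f_S}$ are independent unit vectors with nonnegative entries. Each coordinate outside $S$ at which $\mu^1$ and $\mu^2$ have opposite signs contributes a factor $\kappa$ to $\langle\psi_1,\psi_2\rangle$. Thus
\[
\zeta:=\Ex\langle\psi_1,\psi_2\rangle\le\big((1+\kappa)/2\big)^{n-w}=2^{-\Omega(n)} .
\]

Let $\varphi=M^{-1/2}\sum_j\psi_j$. Entrywise $0\le\psi\le\varphi$, so $\Ex\norm{\varphi-\psi}^2\le\Ex\norm\varphi^2-1\le M\zeta$. Also $\norm\varphi\le\sqrt M$. Replacing $\psi$ by $\varphi$ in the statement therefore changes the expectation by at most $2tM^t\sqrt\zeta$.

For a tuple $\mathbf i\in[M]^t$ let $\psi_{\mathbf i}=\psi_{i_1}\otimes\dots\otimes\psi_{i_t}$. Then
\[
\bra{\varphi^{\otimes t}}O\ket{\varphi^{\otimes t}}=M^{-t}\sum_{\mathbf i,\mathbf j}\bra{\psi_{\mathbf i}}O\ket{\psi_{\mathbf j}} .
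\]
We divide the terms into three classes.

First, suppose that some index $j$ occurs in only one of the tuples, with multiplicity $p$. Condition on all the vectors other than $\psi_j$. The absolute value of the term is then $|\langle y,\psi_j^{\otimes p}\rangle|$ for a fixed $y$ with $\norm y\le1$. Its second moment is at most the Hilbert--Schmidt norm of $\Ex(\ket{\psi_j}\bra{\psi_j})^{\otimes p}$, which equals $(\Ex\langle\psi_1,\psi_2\rangle^{2p})^{1/2}\le\sqrt\zeta$. These terms contribute at most $M^t\zeta^{1/4}$ in expected absolute value.

Second, suppose that the tuples have the same set of entries and that this set has fewer than $t$ elements. There are at most $t^2M^{t-1}\cdot t^t$ such pairs, so they contribute at most $t^{t+2}/M$.

In the remaining terms $\mathbf i$ has distinct entries and $\mathbf j$ is a permutation of $\mathbf i$. Since $O=O\Pi$, they sum to $t!\,Y$, where
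\[
Y=M^{-t}\sum_{\mathbf i\text{ with distinct entries}}\bra{\psi_{\mathbf i}}O\ket{\psi_{\mathbf i}} .
\]
The mean of $Y$ is within $t^2/M$ of $\Tr(O\omega_S^{\otimes t})$. Its variance is at most $t^2/M$, because summands with no common index are independent.

The total error is at most $3tM^t\zeta^{1/4}+3t^{t+2}M^{-1/2}$. We have $M^t=2^{o(n)}$ and $t^{t+2}=n^{o(d)}$, so this is at most $n^{-d/4}$ for large $n$.
\end{proof}

Combining the two lemmas gives our main result.

\begin{theorem}
\label{thm:main}
For every $c\in(0,1)$ there is a constant $b>0$ such that the following holds for all sufficiently large $n$ and all integers $d$ with $\lfloor\log n\rfloor\le d\le n^b$. Consider a randomised learner that makes at most $n^{bd}$ adaptive $t$-copy quantum statistical queries, where $t\le b\log n$. There exist a decision tree $f$ of depth at most $d$, a $c$-smoothed distribution $\D$, and an oracle of tolerance $n^{-bd}$ for $\ket{\D,f}$ such that, with probability at least $1-2n^{-bd}$, the hypothesis $h$ satisfies
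\[
\Pr_{\D}[h\ne f]\ge\frac12-n^{-bd}.
\]
The same holds if the queries are made to a mixed state $\Ex_{\mu\sim\nu}\ket{\mu,f}\bra{\mu,f}$, where $\nu$ is an unknown distribution on $[-1+c,1-c]^n$ and $\D=\Ex_{\mu\sim\nu}\D_\mu$.
\end{theorem}

\begin{proof}
Take $b=\min\{\gamma^2/(4C),\gamma^2/30\}$, so that in particular $b\le\gamma/4$. Choose $S$ at random, let $f=f_S$, and choose $\D$ as in Eq.~\eqref{eq:D}. For a query $O$ define the \emph{default answer} to be $t!\,\Tr(\Pi O\Pi\,\omega_0^{\otimes t})$. It depends on neither $S$ nor $\D$. By Lemmas~\ref{lem:variance} and~\ref{lem:pure}, the expected distance between the default answer and the true value is at most
\begin{equation}
\label{eq:default}
n^{-d/4}+t!\,n^{-\gamma^2w/8}\le n^{-\gamma^2d/10}\le n^{-3bd}.
\end{equation}
Let the oracle return the default answer whenever it is valid, and the true value otherwise.

Fix the randomness of the learner and run it on default answers. This determines a list of queries and a hypothesis $h$, all independent of $(S,\D)$. By Markov's inequality and a union bound, the probability that some default answer on the list is invalid is at most $n^{bd}\cdot n^{-3bd}/n^{-bd}=n^{-bd}$. Outside this event, the actual run also outputs $h$.

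The correlation $1-2\Pr_{\D}[h\ne f]$ is the expectation of the single-copy query
\[
O_h=\sum_{x,y}(-1)^{h(x)+y}\ket{x,y}\bra{x,y}.
\]
This operator is off-diagonal in the label basis $\ket+,\ket-$, so $\Tr(O_h\omega_0)=0$. By Eq.~\eqref{eq:default} with $t=1$, the correlation exceeds $n^{-bd}$ with probability at most $n^{-2bd}$. Averaging over the randomness of the learner, and then fixing the best choice of $(S,\D)$, proves the first claim.

For the second claim take $\nu=\nu_S$ and use the default answers $\Tr(O\omega_0^{\otimes t})$. The argument is the same, and needs only Lemma~\ref{lem:variance}.
\end{proof}

Define the \emph{cost} of a statistical query learner to be the larger of its number of queries and its inverse tolerance.

\begin{corollary}
\label{cor:dnf}
Fix $c\in(0,1)$ and $\epsilon\in(0,1/2)$, and let $n\le s\le2^{n^b}$. The optimal cost of learning $s$-term DNFs to error $\epsilon$, with probability $2/3$, under unknown $c$-smoothed distributions is $n^{\Theta(\log s)}$. This holds both for classical statistical queries and for quantum statistical queries on up to $b\log n$ copies.
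\end{corollary}

\begin{proof}
A tree of depth $\lfloor\log s\rfloor$ is a DNF with at most $s$ terms, which gives the lower bound. The upper bound is the usual enumeration~\cite{Val84,Ver90}. Terms with more than $m=\lceil(2/c)\ln(4s/\epsilon)\rceil$ literals have total probability at most $s(1-c/2)^m\le\epsilon/4$. For each conjunction $R$ of at most $m$ literals, query $\Pr_{\D}[R=1,f=0]$ with tolerance $\tau=\epsilon(2n+1)^{-m}/4$. Output the disjunction of those whose answer is at most $\tau$. It contains every short term of $f$, and its false positives have probability at most $\epsilon/2$.
\end{proof}

\section{$\mu$-biased Fourier sampling from pairs of examples}
\label{sec:pairs}

Let $\nu$ be an unknown distribution on $[-1+c,1-c]^n$ and let $\D=\Ex_{\mu\sim\nu}\D_\mu$. A \emph{paired example} is the state $\ket{\mu,f}\otimes\ket{\mu,f}$ for a fresh, hidden $\mu\sim\nu$. This differs from two copies of the mixed state in Theorem~\ref{thm:main}, where the two values of $\mu$ are independent.

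Put $g=1-f$ and identify a conjunction $R$ with its indicator function. For a set $U$ of variables that do not occur in $R$, define
\[
\err(R)=\Ex_{\D}[Rg],\qquad J(R,U)=\Ex_{\mu\sim\nu}\sum_{W\supseteq U}\widehat{(Rg)}_\mu(W)^2 .
\]
Note that $J(R,U)$ can only decrease as $U$ grows.

\begin{lemma}
\label{lem:swap}
There is an efficient measurement on one paired example, independent of $\nu$, that accepts with probability $2^{-|U|-1}J(R,U)$.
\end{lemma}

\begin{proof}
On the first copy, test whether $R(x)=1$ and the label is $0$. On the second copy, test whether the label is $\ket+$. By Eq.~\eqref{eq:example}, if both tests pass then the unnormalised state is $2^{-1/2}(Rg)\ket\mu\otimes\ket\mu$, where a function acts as a diagonal matrix.

For each $i\in U$, test whether the two copies of qubit $i$ are in the singlet state $(\ket{01}-\ket{10})/\sqrt2$. Accept if all tests pass. For a function $h$ of one bit, the singlet amplitude of $h\ket{\mu_i}\otimes\ket{\mu_i}$ is $\sigma_i\,\partial_ih/\sqrt2$. Given $\mu$, the acceptance probability is therefore $2^{-|U|-1}\sigma_U^2\Ex_{\D_\mu}[(\partial_U(Rg))^2]$. Now apply Eq.~\eqref{eq:derivative}.
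\end{proof}

The next lemma shows that these statistics lead towards every short term of a DNF while offering few alternatives. For an $s$-term DNF $f$ and $\epsilon\in(0,1/2)$, set
\[
m=\lceil(2/c)\ln(4s/\epsilon)\rceil,\qquad \alpha=\epsilon^2/(32s),\qquad\lambda=c/(8m).
\]

\begin{lemma}
\label{lem:branch}
There is an $H=\operatorname{polylog}(ns/\epsilon)$ such that the following holds for every conjunction $R$ of at most $m$ literals with $\err(R)\ge\alpha$.
\begin{enumerate}
\item[(i)] If $R$ is a sub-conjunction of a term $T$ of $f$ with at most $m$ literals, then some nonempty set $U$ of the remaining variables of $T$ has $J(R,U)\ge\lambda^{|U|}\err(R)$.
\item[(ii)] For every $j\le m$, we have $\sum_{|U|=j}J(R,U)\le2(H/c)^j\err(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $R(x)g(x)=1$. Flipping suitable remaining variables of $T$ makes $g$ zero. Let $U$ be a minimal set of those variables with this effect. On the subcube through $x$ with free variables $U$, the function $g$ vanishes at exactly one point, so $|\partial_Ug(x)|=2^{-|U|}$. By Eq.~\eqref{eq:derivative},
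\[
\err(R)\le\sum_{U\ne\emptyset}4^{|U|}\Ex_{\D}[R(\partial_Ug)^2]\le\sum_{U\ne\emptyset}(4/c)^{|U|}J(R,U),
\]
where $U$ ranges over sets of remaining variables of $T$. If the claim failed, the right-hand side would be at most $((1+1/(2m))^m-1)\err(R)<\err(R)$.

(ii) The function $h=Rg$ and all its restrictions are CNFs with at most $s+m$ clauses. By Theorem~\ref{thm:lmn}, their uniform Fourier weight above degree $H$ is at most $\alpha n^{-m}$ for some $H=\operatorname{polylog}(ns/\epsilon)$.

Sample from $\D_\mu$ by leaving each variable free with probability $c$, fixing the others with parameters $\mu_i/(1-c)$, and filling the free variables uniformly. Let $h'$ be the restriction of $h$ to the free variables. A set of size $j$ is entirely free with probability $c^j$, and $\partial_Uh$ does not depend on $x_U$. Hence
\[
c^j\sum_{|U|=j}\Ex_{\D_\mu}[(\partial_Uh)^2]=\Ex_{h'}\sum_W\binom{|W|}j\widehat{h'}(W)^2\le H^j\,\Ex_{\D_\mu}[h]+\alpha .
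\]
Average over $\mu$, and use $\sigma_U\le1$ and $\alpha\le\err(R)$.
\end{proof}

\begin{theorem}
\label{thm:pairs}
Fix $c\in(0,1)$. Given paired examples from any unknown $\nu$ on $[-1+c,1-c]^n$, a quantum algorithm can, with probability at least $1-\delta$,
\begin{enumerate}
\item[(i)] exactly learn depth-$d$ decision trees in time $\operatorname{poly}(n,2^d,\log(1/\delta))$;
\item[(ii)] learn $s$-term DNFs to error $\epsilon<1/2$ under $\D$ in time $\operatorname{poly}(n,\log(1/\delta))\,(s/\epsilon)^{O(\log\log(ns/\epsilon))}$.
\end{enumerate}
Both algorithms use their data only to estimate expectations of measurements on one paired example.
\end{theorem}

\begin{proof}
The estimates below are obtained from Lemma~\ref{lem:swap} or by measuring in the computational basis. By the Hoeffding bound, they can all be made accurate with probability $1-\delta$ within the stated times.

(i) Let $\mathcal F$ consist of the empty set and all $U$ with $\partial_Ug\not\equiv0$. This family is closed under taking subsets and contains the Fourier support of $g$. Each member lies within the variables of one root-to-leaf path, so $|\mathcal F|\le4^d$.

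If $p=\sum_{W\in\mathcal F}p_W\chi_W$, then the $\mu$-biased expansion of $p$ is also supported on $\mathcal F$. For $W\in\mathcal F$, the uniform Fourier coefficients of $\phi_{\mu,W}$ have absolute sum at most $(2/\sqrt c)^d$. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:gram}
\Ex_{\D_\mu}[p^2]\ge(c/16)^d\Big(\sum_W|p_W|\Big)^2 .
\end{equation}
The coefficients of $g$ are integer multiples of $2^{-d}$. Applying Eq.~\eqref{eq:gram} to $p=\partial_Ug$ shows that $J(1,U)\ge(c^2/64)^d$ for every nonempty $U\in\mathcal F$, where $1$ is the empty conjunction. For $U\notin\mathcal F$ we have $J(1,U)=0$. We can thus find $\mathcal F$ by adding one variable at a time, using at most $n4^d$ estimates.

By Eq.~\eqref{eq:gram}, the matrix $(\Ex_{\D}[\chi_U\chi_W])_{U,W\in\mathcal F}$ has smallest eigenvalue at least $(c/16)^d$. Estimate its entries and the values $\Ex_{\D}[g\chi_U]$ to a sufficiently small accuracy $2^{-O(d)}$, and solve the resulting linear system. This recovers $\hat g$ with $\ell_1$ error below $1/2$. Rounding the values of the recovered polynomial gives $g$ on every input.

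(ii) We build a search tree of conjunctions, starting from the empty one. At a node $R$, estimate $\err(R)$ to within $\alpha/2$. If the estimate $\tilde e$ is at most $3\alpha/2$, declare $R$ a \emph{candidate} and do not expand it. Every candidate has $\err(R)\le2\alpha$.

Otherwise $\err(R)\ge\alpha$. For each $1\le j\le m-|R|$, grow sets $U$ one variable at a time up to size $j$. Estimate $J(R,U)$ to within $\alpha\lambda^m/8$, and retain $U$ if the estimate is at least $\lambda^j\tilde e/2$. By monotonicity of $J$, this finds every $U$ of size $j$ with $J(R,U)\ge\lambda^j\err(R)$. Every retained set has $J(R,U)\ge\lambda^j\err(R)/8$. By Lemma~\ref{lem:branch}(ii), at most $16(H/(c\lambda))^j$ sets of each size are retained. The children of $R$ are its extensions by a retained set of size $j$, with all $2^j$ choices of signs.

Let $\Gamma=32H/(c\lambda)$. A node has at most $\Gamma^j$ children that add $j$ literals, so at most $(2\Gamma)^i$ nodes have $i$ literals. Since $\Gamma=\operatorname{polylog}(ns/\epsilon)$ and $m=O(\log(s/\epsilon))$, the search runs within the stated time. By Lemma~\ref{lem:branch}(i), and because terms of $f$ have $\err(T)=0$, every term with at most $m$ literals has a sub-conjunction that is a candidate.

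Finally, build a disjunction greedily. For each candidate, estimate to within $\epsilon/(16s)$ the probability of the positive inputs that it would newly cover. Add a candidate whose estimate is at least $3\epsilon/(16s)$, and repeat until none remains. At most $8s/\epsilon$ candidates are added, so false positives have probability at most $16s\alpha/\epsilon=\epsilon/2$. At termination, the uncovered part of each short term has probability at most $\epsilon/(4s)$. The long terms have total probability at most $\epsilon/4$. The error is therefore at most $\epsilon$.
\end{proof}

\begin{thebibliography}{FGRVX17}
\small

\bibitem[AdW18]{AdW18} S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. \emph{J. Mach. Learn. Res.} 19, 2018.

\bibitem[AFK13]{AFK13} P. Awasthi, V. Feldman and V. Kanade. Learning using local membership queries. \emph{COLT}, 2013. arXiv:1211.0996.

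\bibitem[AGY20]{AGY20} S. Arunachalam, A. B. Grilo and H. Yuen. Quantum statistical query learning. arXiv:2002.08240, 2020.

\bibitem[AHS23]{AHS23} S. Arunachalam, V. Havl\'{\i}\v{c}ek and L. Schatzki. On the role of entanglement and statistics in learning. arXiv:2306.03161, 2023.

\bibitem[AK95]{AK95} D. Angluin and M. Kharitonov. When won't membership queries help? \emph{J. Comput. Syst. Sci.} 50, 1995.

\bibitem[BDS16]{BDS16} G. Bary-Weisberg, A. Daniely and S. Shalev-Shwartz. Distribution free learning with local queries. arXiv:1603.03714, 2016.

\bibitem[BFJ+94]{BFJ94} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.

\bibitem[BJ98]{BJ98} N. H. Bshouty and J. C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM J. Comput.} 28, 1998.

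\bibitem[Car20]{Car20} M. C. Caro. Quantum learning Boolean linear functions w.r.t.\ product distributions. \emph{Quantum Inf. Process.} 19, 2020. arXiv:1902.08753.

\bibitem[CGMV26]{CGMV26} G. Chandrasekaran, J. Gaitonde, A. Moitra and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

\bibitem[DKS17]{DKS17} I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem[FGRVX17]{FGRVX17} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64, 2017.

\bibitem[FYYZ26]{FYYZ26} W. Feng, X. Yang, Y. Yu and Y. Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.

\bibitem[HK25]{HK25} M. Heidari and R. Khardon. Learning DNF through generalized Fourier representations. arXiv:2506.01075, 2025.

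\bibitem[HM13]{HM13} A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin--Arthur games and tensor optimization. \emph{J. ACM} 60, 2013.

\bibitem[Jac97]{Jac97} J. C. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. \emph{J. Comput. Syst. Sci.} 55, 1997.

\bibitem[Kea98]{Kea98} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.

\bibitem[KRS18]{KRS18} V. Kanade, A. Rocchetto and S. Severini. Learning DNFs under product distributions via $\mu$-biased quantum Fourier sampling. arXiv:1802.05690, 2018.

\bibitem[KST09]{KST09} A. T. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. \emph{FOCS}, 2009.

\bibitem[LMN93]{LMN93} N. Linial, Y. Mansour and N. Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM} 40, 1993.

\bibitem[Nie23]{Nie23} A. Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716, 2023.

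\bibitem[Val84]{Val84} L. G. Valiant. A theory of the learnable. \emph{Commun. ACM} 27, 1984.

\bibitem[Ver90]{Ver90} K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. \emph{COLT}, 1990.

\end{thebibliography}

\end{document}
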